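# Tight Bounds for Maximizing Social Welfare in Social Distance Games on Tree-Like Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganian, Hamm, Knop, Roy, Schierreich and Suchý showed that social welfare in score-based social distance games can be maximized in time $n^{2^{O(\mathrm{tw})}}$ on networks of treewidth $\mathrm{tw}$. Their theorem covers every fixed non-increasing integer scoring vector that forbids all distances beyond its length. We extend polynomial-time solvability on networks of bounded treewidth to two models they left open: open scoring vectors, which forbid no finite distance, and the canonical utility function of Brânzei and Larson.

We also determine the best exponent of $n$ for every fixed non-increasing integer scoring vector, open or not. Assuming the Exponential Time Hypothesis, it is $O(1)$, $\Theta(\mathrm{tw})$ or $2^{\Theta(\mathrm{tw})}$, according to an explicit condition on the vector. The lower bounds hold already for treedepth, and they persist when outcomes must be individually rational or Nash stable.

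## 1 Introduction

In a social distance game, the agents are the vertices of a network, and each agent judges a coalition by its distances to the other members. Brânzei and Larson [1] introduced these games with the *canonical* utility function
$$u(i,C)=\frac1{|C|}\sum_{j\in C\setminus\{i\}}\frac{1}{\mathrm{dist}_C(i,j)}.$$
Okubo, Hanaka and Ono [11] showed that maximizing the resulting welfare takes linear time on trees and is NP-hard on 4-regular graphs.

Ganian et al. [7] proposed a non-normalized model in which a member at distance $d$ contributes the entry $s_d$ of a fixed scoring vector $s=(s_1,\dots,s_\delta)$. Distances above $\delta$ are forbidden; we call such vectors *closed*. Their main theorem maximizes welfare in time $n^{2^{O(\mathrm{tw})}}$ for every closed vector. They also obtained fixed-parameter tractability with respect to treewidth when $s_2<0$.

Their paper leaves three questions about the main theorem. Can it be improved to a fixed-parameter algorithm? Does it hold for *open* vectors, where all distances above $\delta$ score $s_\delta$? Does it hold for the canonical utility function? For the last question, they report that no XP algorithm was known even with respect to the vertex cover number.

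**Contribution.** We answer the second and third questions positively (Theorems 12 and 13). We resolve the first by classifying all fixed scoring vectors with $s_1>0$ (Theorem 14). In the table, $f$ is computable and the last column assumes the Exponential Time Hypothesis (ETH).

| Type | Scoring vectors | Welfare maximization | Impossible under ETH |
|---|---|---|---|
| I | closed with $\delta=1$ or $s_2=\dots=s_\delta=0$; open with $s_\delta\ge0$; any vector with $s_2<0$ | $f(\mathrm{tw})\,n^{O(1)}$ | |
| II | closed with $\delta\geq 2$ and $s_2=\dots=s_\delta>0$ | $f(\mathrm{tw})\,n^{O(\mathrm{tw})}$ | $f(\mathrm{tw})\,n^{o(\mathrm{tw})}$ |
| III | closed with $s_2\ge0$ and $s_2>s_\delta$; open with $s_2\ge0>s_\delta$ | $n^{2^{O(\mathrm{tw})}}$ | $f(\mathrm{tw})\,n^{2^{o(\mathrm{tw})}}$ |

For the closed vector $(2,1)$, for example, the exponent in [7] drops from exponential to linear. For $(1,0,-1)$, an exponential exponent is necessary under ETH. All vectors of Types II and III give W[1]-hard problems.

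Several ingredients come from earlier work. Records of distances to a bag appear in [7] and in the algorithm of Montecchiani et al. [10] for clusters of bounded diameter. Hanaka et al. [8] record coalition sizes and edge counts for fractional hedonic games. Type I is essentially known from [7, 10].

Our reductions encode cliques by Sidon-type sets and piecewise linear functions, as Froese et al. [6] do for neural networks. The quadratic objectives we obtain are related to Euclidean norm maximization over zonotopes, which is W[1]-hard in the dimension [3, 4]. Encoding distances through a separator of logarithmic size is also a known technique; see Foucaud et al. [5]. The main work in our lower bounds is to realize these objectives in unweighted networks for every scoring vector of Type II or III.

## 2 Preliminaries

We write $[i]=\{1,\dots,i\}$. Graphs are simple and undirected.

**Social Distance Games.** The agents are the $n$ vertices of a network $G$. A *scoring vector* is a non-increasing integer vector $s=(s_1,\dots,s_\delta)$. We assume $s_1>0$, since otherwise singletons are optimal. Put $s(d)=s_d$ for $d\le\delta$ and $s(\infty)=-\infty$. For finite $d>\delta$, put $s(d)=-\infty$ if $s$ is closed and $s(d)=s_\delta$ if $s$ is open.

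An *outcome* $\Pi$ is a partition of the agents into *coalitions*. Agent $i\in C$ has utility $\sum_{j\in C\setminus\{i\}}s(\mathrm{dist}_C(i,j))$, where distances are measured in $G[C]$. The *social welfare* $\mathrm{SW}(\Pi)$ is the sum of all utilities. We mostly use $W(\Pi)=\mathrm{SW}(\Pi)/2$, the total score of the unordered pairs that share a coalition.

An outcome is *individually rational* if no utility is negative. It is *Nash stable* if no agent gains by moving to another coalition or becoming a singleton; this implies individual rationality. For fixed $s$, the problem $s$-SDG-Welfare asks whether a given network has an outcome of at least a given welfare. The problems $s$-SDG-IR and $s$-SDG-Nash additionally require the outcome to be individually rational and Nash stable, respectively. Components can be treated separately, so our algorithms assume that $G$ is connected and $n\ge2$.

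For $s$ of Type II or III, let
$$p=\max\{d:s(d)=s_2\},\qquad q=\max\{d:s(d)>0\},\qquad r=\max\{d:s(d)\ge0\}.$$
These numbers are finite. If $s_2>0$, then $2\le p\le q\le r$, and if $s_2=0$, then $p=r\ge 2$. For Type III, $s(p+1)$ is finite.

**Parameterized Complexity.** We use the terminology of [2]. Multicolored Clique asks whether a graph with vertex set $[\nu]=V_1\,\dot\cup\cdots\dot\cup\,V_k$ has a clique with one vertex in each $V_i$. We assume $3\le k\le\nu$.

**Proposition 1** (see [2]). *Multicolored Clique is W[1]-hard parameterized by $k$. Under ETH, it has no $f(k)\nu^{o(k)}$-time algorithm for any computable $f$.*

**Structural Parameters.** We use nice tree-decompositions with introduce, forget and join nodes, and with empty root and leaf bags [2]. The bag of a node $x$ is $\beta(x)$, and $V^x$ is the union of the bags in its subtree. Such a decomposition of width at most $2\,\mathrm{tw}+1$ can be computed in time $2^{O(\mathrm{tw})}n$ [9]. Every subgraph on $c$ vertices has at most $\mathrm{tw}\cdot c$ edges.

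The *treedepth* $\mathrm{td}$ is the least number of rounds needed to delete the graph when each round deletes one vertex from every component. Since $\mathrm{tw}<\mathrm{td}$, lower bounds for treedepth apply to treewidth.

**Proposition 2** ([10]). *For fixed $\delta\ge2$, partitioning the vertices into sets that induce graphs of diameter at most $\delta$, with the fewest edges between different sets, is fixed-parameter tractable parameterized by treewidth.*

## 3 Structural Properties of Outcomes

We first bound the diameter of optimal coalitions in the canonical model. The comparison with partitions into stars follows [1, 11].

**Lemma 3.** *Under the canonical utility function, no coalition of a welfare-maximizing outcome contains a path on $18\,\mathrm{tw}$ vertices.*

*Proof.* A coalition with $c$ agents and $m$ edges has welfare at most
$$\frac1c\Big(2m+\frac{c(c-1)-2m}{2}\Big)=\frac{c-1}2+\frac mc<\frac c2+\mathrm{tw}.$$

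We claim that a connected graph on $c\ge3$ vertices has a partition of welfare at least $c/2+1/6$. A minimal edge cover partitions it into stars with at least two vertices. A star on $t$ vertices has welfare $t/2+1/2-1/t$, and additional edges only help. This proves the claim if some star has $t\ge3$. Otherwise the stars form a perfect matching. We then merge two adjacent stars into a path on four vertices, whose welfare is $2+1/6$.

Suppose a coalition $C$ contains a path on $18\,\mathrm{tw}$ vertices. Splitting coalitions into components does not decrease welfare, so assume $C$ is connected. Cut the path into $6\,\mathrm{tw}$ paths on three vertices and grow these into a partition of $C$ into connected sets. Applying the claim to each set gives welfare at least $|C|/2+\mathrm{tw}$, contradicting optimality. ∎

Next we construct networks whose optimal outcomes can be described exactly. For the rest of this section, $s$ has Type II or III and $s_2>0$.

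A *leg of length $\lambda$* from a set $Y$ to a set $S$ is a new path on $\lambda-1$ vertices, whose first vertex is adjacent to all of $Y$ and whose last vertex is adjacent to all of $S$. For $\lambda=1$, it consists of all edges between $Y$ and $S$.

A *frame* is specified by a threshold $\ell\in\{2,\dots,r\}$, a set $K$, a family $\mathcal L$ of nonempty subsets of $K$ called *labels*, and a set of pairwise non-adjacent *tokens*, each carrying a label. We require that $\ell\le q$ or that all labels are singletons. With $\lambda=\lfloor\ell/2\rfloor$, the *skeleton* of the frame consists of:

- the set $K$, which is a clique if $\ell$ is even and an independent set if $\ell$ is odd;
- a path $g_{\lambda+1},\dots,g_r$, called the *spine*, with $g_{\lambda+1}$ adjacent to all of $K$;
- for each $S\in\mathcal L$, a leg of length $\lambda$ from the tokens labelled $S$ to $S$.

Tokens are not part of the skeleton and have *level* $0$. The vertices of a leg have levels $1,\dots,\lambda-1$, those of $K$ have level $\lambda$, and $g_j$ has level $j$.

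For each skeleton vertex $v$ of level $j\ge q$, consider each component $Q$ of the graph induced by its neighbors of level $j-1$. Add a *ballast set* of $L$ new agents of level $j$, each with neighborhood $Q\cup\{v\}$. The number $L$ is fixed below. The set $Q$ is a single skeleton vertex or the clique $K$, so each ballast agent's neighborhood is a clique.

We write $F$ for the skeleton together with the ballast, $X_F$ for the tokens, and $d_F$ for distances in the graph on $F\cup X_F$.

**Lemma 4.** *Every frame has the following properties.*

1. *For every $Y\subseteq X_F$, distances in the graph induced by $F\cup Y$ are given by $d_F$.*
2. *Two tokens have distance $2$ if their labels are equal, distance in $[2,\ell]$ if their labels intersect, and distance $\ell+1$ otherwise. A token is at distance $j$ from $g_j$ and within distance $\ell$ of every skeleton vertex outside the spine.*
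3. *Every ballast agent is within distance $r$ of all of $F\cup X_F$.*
4. *Every token is within distance $q$ of exactly one ballast set, and that distance is $q$. Every skeleton vertex is within distance $q$ of some ballast set.*
5. *The relation of having a common neighbor connects all ballast sets.*

*Proof.* Any two neighbors of a token are within distance $2$ in the skeleton, and ballast neighborhoods are cliques. Shortest paths can therefore be chosen with all internal vertices in the skeleton, which proves item 1.

Distinct vertices of $K$ have distance $\ell+1-2\lambda$. Hence non-ballast vertices $u,u'$ of levels $i,j$ satisfy
$$d_F(u,u')\le \ell+1-i-j\ \text{ if } i,j\le\lambda,\qquad d_F(u,u')=|i-j|\ \text{ otherwise.}\tag{1}$$
A skeleton path between tokens with different labels ascends one leg and descends the other. Item 2 follows.

For item 3, note that a ballast agent of level $j$ has a skeleton neighbor of the same level, and $2\le j\le r$. By (1), two ballast agents have distance at most $2+(r-2)$. The distance from a ballast agent of level $j$ to a non-ballast vertex of level $i$ is at most $1+\max\{r-1,|i-j|\}$. This is at most $r$ unless $i=0$ and $j=r$. In that case either $Q=\{g_{r-1}\}$, or $r=\lambda+1$, which forces $r=\ell=2$ and $Q=K$. Both possibilities give distance $r$.

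For item 4, every edge changes the level by at most one. So a ballast set is within distance $q$ of a token exactly when it has level $q$ and is reached by an ascending path. If $q\ge\lambda+2$, or if $q=\lambda+1$ and $\ell$ is even, there is just one ballast set of level $q$, and every token reaches it. Otherwise $\ell>q$, so labels are singletons. The ascending skeleton path from the token is then unique and determines one set. A skeleton vertex of level below $q$ reaches a ballast set by ascending, and all other skeleton vertices are adjacent to one.

Finally, a ballast set of level $j<r$ shares its vertex $v$ with a set of level $j+1$, and all sets of level $r$ share $g_r$. ∎

A *frame network* is a union of frames that are disjoint, except that a token may belong to two frames, with a label in each. A *placement* $\pi$ assigns every token to one of its frames. We identify it with the outcome whose coalitions are the sets $F\cup\pi^{-1}(F)$.

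Let $a_F(x)$ be the sum of $s(d_F(x,v))$ over the skeleton vertices $v$ of $F$. By Lemma 4, a token receives exactly $s(q)L$ from the ballast of whichever frame it joins. Thus
$$W(\pi)=\text{const}+\sum_x a_{\pi(x)}(x)+\sum_{\{x,x'\}:\,\pi(x)=\pi(x')}s\big(d_{\pi(x)}(x,x')\big).\tag{2}$$

Let $A=\max_i|s_i|$, and let $m$ be the number of non-ballast agents plus the number of ballast sets. We set $L=10Am^2$.

**Lemma 5.** *If some placement has finite welfare, then every welfare-maximizing outcome of the frame network is a placement and is Nash stable.*

*Proof.* Let $\Pi$ be optimal, so all scores in it are finite. A path that starts at a ballast agent $h\in F$ of level $j$ and leaves $F\cup X_F$ passes through a token. Its length therefore exceeds $j\ge q$. With Lemma 4(3), this gives the following in every outcome:

$(*)$ The pair $\{h,u\}$ contributes at most $s(d_F(h,u))$ if $u\in F\cup X_F$, and at most $0$ otherwise.

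*Step 1: each ballast set lies in one coalition or is split into singletons.* Moving a ballast agent changes no distance between other agents. Hence $W$ changes by exactly the change in that agent's utility. Suppose some members of a ballast set are in non-singleton coalitions, and let $h$ have the largest utility $U$ among them. Optimality gives $U\ge0$. A member of the set outside $h$'s coalition has utility at most $U$ and would get $U+s_2$ by joining it. So no such member exists.

*Step 2: the ballast of each frame $F$ lies in one coalition $C_F$, and these coalitions are distinct.* By $(*)$, no pair of ballast agents contributes more than in a placement. Compared with a placement, these pairs lose at least $\binom L2$ in each of three cases:

- a ballast set is split into singletons;
- two ballast sets with a common neighbor lie in different coalitions;
- a ballast set of level $r$ shares a coalition with a ballast set of another frame.

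There are at most $m^2L$ other pairs. They gain at most $2Am^2L=L^2/5<\binom L2$ over a placement of finite welfare. So none of the cases occurs, and Lemma 4(5) gives the assertion.

*Step 3: $\Pi$ is a placement.* In a placement, a non-ballast agent $u$ receives from ballast an amount that is at least $L$ and does not depend on the placement. If $u$ lies in $C_F$ for a frame with $u\in F\cup X_F$, it receives at most this amount by $(*)$. Otherwise it receives at most $0$. Pairs of non-ballast agents can gain at most $2Am^2<L$ in total, so the second case never occurs.

*Step 4: stability.* Ballast agents have non-negative utility and no neighbors in other coalitions. Any other agent has utility at least $L-Am>Am$. It would get at most $Am$ alone or in a frame to which it does not belong. Finally, moving a token to its other frame changes $W$ by the change in its utility, by Lemma 4(1). Optimality rules out a gain. ∎

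## 4 Computing Optimal Outcomes

### 4.1 Intractability

**Theorem 6.** *Let $s$ be a fixed scoring vector of Type II or III. Then $s$-SDG-Welfare, $s$-SDG-IR and $s$-SDG-Nash are W[1]-hard parameterized by treedepth. Under ETH, for every computable $f$, none of them can be solved in time $f(\mathrm{td})\,n^{o(\mathrm{td})}$ if $s$ has Type II, or in time $f(\mathrm{td})\,n^{2^{o(\mathrm{td})}}$ if $s$ has Type III.*

The proof uses two intermediate problems, with all numbers written in unary. A *label system* $(K,\mathcal L)$ is a family of nonempty subsets of $K$ of equal size, including a *neutral* label that intersects all labels.

> **Conflict Selection**
>
> Input: A label system, and items $x$ with labels $K_x\in\mathcal L$ and positive integer profits $c_x$.
>
> Task: Find a set $S$ of items maximizing $\Phi(S)=\sum_{x\in S}c_x-\mathrm{conf}(S)$, where $\mathrm{conf}(S)$ counts the pairs in $S$ with disjoint labels.

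The second problem is defined for $s_2>0$. If $s$ has Type II, we require $|\mathcal L|=1$, so that all values are finite.

> **Pair Selection**
>
> Input: A label system, $h$ hubs, and pairs $(x_j^0,x_j^1)$ of terminals with profits $c_j\in s_2\mathbb Z$. Each terminal has a hub and a label, and every $x_j^0$ is neutral.
>
> Task: Select one terminal $x_j^{\xi_j}$ from each pair to maximize $\Psi(\xi)$. This is $\sum_jc_j\xi_j$ plus a term for every two selected terminals with the same hub: $s_2$ if their labels intersect, and $s(p+1)$ otherwise.

We first realize these problems in networks.

**Lemma 7.** *Let $s$ have Type II or III with $s_2>0$. From a Pair Selection instance one can compute in polynomial time a network of treedepth at most $h(|K|+r)+4r+1$ and an integer $W_0$ such that $\max W=W_0+\max\Psi$. A Nash stable outcome attains this maximum.*

*Proof.* Let $M$ be a multiple of $4s_2$, fixed below, and let $\theta=(2s_2-1)M/4$. Build the following frame network.

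- Each hub becomes a *main frame* with threshold $p$ and its own copy of $(K,\mathcal L)$. Its terminals are tokens of this frame.
- Each pair $j$ gets a *switch frame* with threshold $r$, ground set $\{0,1\}$ and labels $\{0\},\{1\}$. Its *side* $i$ consists of $M$ tokens labelled $\{i\}$: the terminal $x_j^i$ and $M-1$ auxiliary tokens.
- Each auxiliary token also belongs to a private *sink frame*, with threshold $2$ and a one-element ground set.
- Every main frame and sink gets $\theta/s_2$ *residents*, which are tokens belonging to no other frame. Residents of main frames are neutral.
- For each $j$, one sink gets $|c_j|/s_2$ *extra residents*. It is the sink of a token on side $1$ of switch $j$ if $c_j\ge0$, and on side $0$ otherwise.

Consider a placement with $n_j^i$ tokens of side $i$ in switch $j$. Each token of the switch that is placed elsewhere receives $\theta$ from the ordinary residents there. By (2),
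$$W(\pi)=\text{const}+\sum_j\psi(n_j^0,n_j^1)+R(\pi),$$
where, with $-\infty\cdot0=0$,
$$\psi(n^0,n^1)=\sum_{i=0}^1\Big(\frac{s_2(n^i)^2}{2}-\theta n^i\Big)+s(r+1)\,n^0n^1.$$
The remainder $R$ collects the terms $a_F(x)$, a term $-s_2/2$ for each token in a switch, the scores between terminals in main frames, and the scores involving extra residents. It is finite. Moving one token changes it by at most some number $P$ that is polynomial in the input size and independent of $M$. We take the least admissible $M>8P$.

Since $n^i\le M$ and $s(r+1)\le-1$, we have
$$\psi(n^0,n^1)\le \frac{M(n^0+n^1)}4-n^0n^1,\qquad\psi(M,0)=\frac{M^2}4.$$
By symmetry suppose $n^0\ge n^1$, and put $y=n^0/M$ and $z=n^1/M$. Then
$$\frac{\psi(M,0)-\psi(n^0,n^1)}{M^2}\ge\frac{1-y-z}{4}+yz\ge\frac{1-y+z}{8}.$$
The last inequality is linear in $z\in[0,y]$. It is clear at $z=0$, and at $z=y$ it reads $(y-1/4)^2+3/16\ge1/8$.

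Reaching the state $(M,0)$ requires moving $\Delta=M-n^0+n^1$ tokens, and so increases $W$ by at least $\Delta(M/8-P)$. Hence, in an optimal placement, each switch holds all of one side and none of the other. Such placements correspond to selections $\xi$, where side $\xi_j$ is the one outside switch $j$.

For these placements, the sum of the terms $a_F(x)$ is constant. The two sides of a switch are symmetric, and all sinks have the same skeleton. In main frames, all tokens have equally many skeleton neighbors and the same distances to the spine, and they score $s_2$ with every other skeleton vertex by Lemma 4(2). The extra residents of pair $j$ contribute $c_j\xi_j$ up to a constant. By Lemma 4(2) again, $W=W_0+\Psi(\xi)$, where $W_0$ is found by evaluating one such placement. Lemma 5 now gives optimality among all outcomes and stability.

For the treedepth bound, delete $K$, the spine and the neutral leg of each main frame. Since every $x_j^0$ is neutral, each remaining component contains at most one leg of a main frame. After deleting it, each component contains at most one switch skeleton. After deleting that, each contains at most one sink skeleton, and deleting those leaves no edges. The last three steps delete at most $r$, $2r$ and $r$ vertices per component. ∎

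**Lemma 8.** *Let $s$ have Type III with $s_2=0$, and let $\sigma=-s(r+1)$. Suppose all profits of a Conflict Selection instance are multiples of $s_1|K|$. One can compute in polynomial time a network of treedepth at most $|K|+r+2$ and an integer $W_0$ such that $\max W=W_0+\sigma\max\Phi$. A Nash stable outcome attains this maximum.*

*Proof.* Let $\lambda=\lfloor r/2\rfloor$. Start with the items, the set $K$, and a vertex $g$ adjacent to all of $K$. If $r$ is even, make $K$ a clique and put $Z=K$. If $r$ is odd, leave $K$ independent and put $Z=\{g\}$.

For each label, add a leg of length $\lambda$ from its items to that label. For each item $x$, add an independent set $Y_x$ of new neighbors and a private leg of length $\lambda$ from $Y_x$ to $Z$. Choose $|Y_x|$ so that $\deg(x)=\sigma c_x/s_1$. This is possible because that number is an integer of at least $|K|$.

Call $K\cup\{g\}$ together with all leg vertices the skeleton, and put $L=1+\sum_x\deg(x)$. Add $L$ ballast agents adjacent to all of $K\cup\{g\}$. For every skeleton edge with an endpoint on a leg, add $L$ ballast agents adjacent to both endpoints.

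Deleting $K\cup\{g\}$, then one label leg per component, and then one item with its private leg per component leaves no edges. This proves the treedepth bound.

*Distances.* Consider first paths without internal items. Every non-item is within distance $\lambda$ of every vertex of $Z$, and every item is within distance $r-\lambda$ of some vertex of $Z$. So any pair containing a non-item has distance at most $r$. Two items have distance at most $r$ if their labels intersect, and at most $r+1$ otherwise.

Now take any path in $G$ between items $x,x'$ with disjoint labels. It meets $K\cup\{g\}$, since items in one component of $G-(K\cup\{g\})$ have the same label. Its first vertex there either lies in $K_x$ and is reached after at least $\lambda$ steps, or lies in $Z$ and is reached after at least $\lambda+1$ steps. The same holds from the other end. As $K_x\cap K_{x'}=\emptyset$, the length is at least $2\lambda+1$. For odd $r$, the set $K$ is independent and $Z=\{g\}$, so the length is at least $2\lambda+2$. In both cases it is at least $r+1$.

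*Welfare.* For a set $S$ of items, let $\Pi_S$ make the items outside $S$ singletons and put everyone else in one coalition. Since $s(2)=\dots=s(r)=0$,
$$W(\Pi_S)=s_1\Big(|E(G)|-\sum_{x\notin S}\deg(x)\Big)-\sigma\,\mathrm{conf}(S)=W_0+\sigma\Phi(S),$$
where $W_0=W(\Pi_\emptyset)$.

In any outcome, only adjacent pairs contribute positively. An outcome that splits the skeleton separates two vertices with $L$ common neighbors. It therefore cuts at least $L$ edges and is worse than $\Pi_\emptyset$.

Otherwise, let $S$ be the set of items in the skeleton's coalition. For $x\notin S$, all edges from $x$ to the skeleton are cut, and so is at least one edge at each vertex of $Y_x$. These are $\deg(x)$ edges, distinct for distinct items. Each pair in $S$ with disjoint labels scores at most $-\sigma$. Thus the outcome is no better than $\Pi_S$.

*Stability.* Let $\Pi_S$ be optimal. An item entering or leaving the large coalition changes $W$ by the change in its utility, so it cannot gain. Items are pairwise non-adjacent. A non-item has utility at least $s_1$ and gets at most $s_1$ by deviating. ∎

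We next encode Multicolored Clique. Given a positive integer $\mu$, put
$$B=3\nu^3+1,\qquad\omega(v)=2\mu(v+Bv^2+B^2v^3),\qquad T=2\omega(\nu).$$
A sum of three values of $\omega$ determines the first three power sums of the arguments, by its base-$B$ expansion after division by $2\mu$. By Newton's identities, it determines the multiset of arguments. Adding a fixed third term shows the same for sums of two values.

Let $Z\subseteq[-T,T]$ consist of multiples of $2\mu$. For consecutive elements $\alpha<\alpha'$ of $Z\cup\{-T-2\mu,\,T+2\mu\}$ and $\alpha\le z\le\alpha'$, define
$$\varphi_Z(z)=z^2+(z-\alpha)(\alpha'-z)=(\alpha+\alpha')z-\alpha\alpha'.$$
On $[-T,T]$ we have $\varphi_Z(z)\ge z^2$, with equality exactly on $Z$. At integers, the increments $\nabla\varphi_Z(z)=\varphi_Z(z)-\varphi_Z(z-1)$ are non-decreasing multiples of $2\mu$.

**Lemma 9.** *Let $s$ have Type II. From a Multicolored Clique instance one can compute in polynomial time a Pair Selection instance with $k$ hubs and $|K|=1$, and an integer $\tau$, such that a multicolored clique exists if and only if $\max\Psi\ge\tau$.*

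*Proof.* Take $\mu=1$. For $i<j$, let $Z_{ij}$ consist of the numbers $\omega(u)-\omega(v)$ for edges $uv$ with $u\in V_i$ and $v\in V_j$. Write $\varphi_{ij}=\varphi_{Z_{ij}}$. For each integer $z\in(-T,T]$, create a pair with $x^1$ at hub $i$, $x^0$ at hub $j$, and profit $-s_2k\nabla\varphi_{ij}(z)/2$.

Suppose $T+y_{ij}$ of these pairs select $x^1$, and set $y_{ji}=-y_{ij}$. Their total profit is at most $-s_2k(\varphi_{ij}(y_{ij})-\varphi_{ij}(-T))/2$, with equality when they are the first $T+y_{ij}$ pairs.

Hub $i$ receives $(k-1)T+y_i$ terminals, where $y_i=\sum_{j\ne i}y_{ij}$. Since $\sum_iy_i=0$, the hubs contribute $s_2k\binom{(k-1)T}{2}+\frac{s_2}{2}\sum_iy_i^2$. Expanding the squares gives
$$k\sum_{i<j}y_{ij}^2-\sum_iy_i^2=\sum_{i<j<l}(y_{ij}+y_{jl}+y_{li})^2.$$
Set $\tau=s_2k\binom{(k-1)T}{2}+\frac{s_2k}{2}\sum_{i<j}\varphi_{ij}(-T)$. The best value of $\Psi$ for given $(y_{ij})$ is then
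$$\tau-\frac{s_2}{2}\sum_{i<j<l}(y_{ij}+y_{jl}+y_{li})^2-\frac{s_2k}{2}\sum_{i<j}\big(\varphi_{ij}(y_{ij})-y_{ij}^2\big).$$

A clique $v_1,\dots,v_k$ attains $\tau$ through $y_{ij}=\omega(v_i)-\omega(v_j)$. Conversely, attaining $\tau$ forces $y_{ij}=\omega(v_{ij})-\omega(v_{ji})$ for edges $v_{ij}v_{ji}$ with $v_{ij}\in V_i$ and $v_{ji}\in V_j$. It also forces, for all distinct $i,j,l$,
$$\omega(v_{ij})+\omega(v_{jl})+\omega(v_{li})=\omega(v_{ji})+\omega(v_{lj})+\omega(v_{il}).$$
The two multisets of arguments coincide, so $v_{ij}=v_{il}$. The edges therefore form a clique. ∎

**Lemma 10.** *From a Multicolored Clique instance and $\mu$, one can compute in time polynomial in $\nu+\mu$ a Conflict Selection instance and an integer $\tau$ such that a multicolored clique exists if and only if $\max\Phi\ge\tau$. All profits are multiples of $\mu$, and $|K|=5+20\lceil2\log_2k\rceil$.*

*Proof.* Introduce variables $a_i$ for $i\in[k]$, and $y_{ij},y'_{ij},e_{ij}$ for $i<j$. The domains of the first three kinds are $T-\omega(V_i)$, $\omega(V_i)$ and $\omega(V_j)$, respectively. The domain of $e_{ij}$ consists of the numbers $T-\omega(u)-\omega(v)$ for edges $uv$ between $V_i$ and $V_j$. For all $i<j$, impose
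$$a_i+y_{ij}=T,\qquad a_j+y'_{ij}=T,\qquad y_{ij}+y'_{ij}+e_{ij}=T.$$
Since a sum of two values of $\omega$ determines its arguments, this system is solvable exactly when a multicolored clique exists. Two variables share at most one equation; if they share one, we say they *conflict*.

*Labels.* Form five classes: the four kinds of variables, and a class containing one dummy that conflicts with nothing. There are no conflicts within a class. For every two classes, assign keys to their members so that members of different classes conflict exactly when their keys agree:

- between $a$ and $y$, both $a_i$ and $y_{ij}$ have key $i$;
- between $a$ and $y'$, both $a_j$ and $y'_{ij}$ have key $j$;
- between any two of $y,y',e$, the key is the index pair $(i,j)$;
- in all other cases, one class has key $1$ and the other has key $2$.

Write the keys with $\eta=\lceil2\log_2k\rceil$ bits and order the classes. Let $K$ contain one element for each class, and one for each triple consisting of an unordered pair of classes, a bit position and a bit value.

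The label of a member contains the element of its own class. For each other class, it also contains the $\eta$ triples recording its key for that pair, with all bits complemented if the other class comes first. All labels have size $1+4\eta$. Labels from one class intersect, and labels from different classes intersect exactly when the keys differ. Hence disjointness of labels coincides with conflict, and the dummy's label is neutral.

*Items.* Let variable $t$ have domain $Z_t$ and occur in $d_t$ equations, and write $\varphi_t=\varphi_{Z_t}$. Create items $(t,1),\dots,(t,T)$ with the label of $t$. Item $(t,z)$ has profit $d_t(T-\nabla\varphi_t(z)/2)$, a multiple of $\mu$. As $Z_t\subseteq[0,T-\omega(1)]$ and $\omega(1)>2\mu$, every increment is less than $2T$. So the profits are positive.

Among sets with $z_t$ items of each variable $t$, it is best to take the first $z_t$. The value is
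$$\sum_td_t\Big(Tz_t-\frac{\varphi_t(z_t)-\varphi_t(0)}2\Big)-\sum_{\{t,t'\}\text{ in conflict}}z_tz_{t'}.$$
With $\tau=\frac12\big(3\binom k2T^2+\sum_td_t\varphi_t(0)\big)$, this equals
$$\tau-\frac12\sum_{\text{equations }\mathcal E}\Big(\sum_{t\in\mathcal E}z_t-T\Big)^2-\frac12\sum_td_t\big(\varphi_t(z_t)-z_t^2\big).$$
It reaches $\tau$ exactly when $(z_t)$ satisfies all equations and domain constraints. ∎

*Proof of Theorem 6.* For Type II, Lemmas 9 and 7 produce a network of treedepth $O(k)$.

For Type III with $s_2=0$, apply Lemma 10 with $\mu=s_1|K|$, which is possible since $|K|$ depends only on $k$. Then apply Lemma 8.

For Type III with $s_2>0$, apply Lemma 10 with $\mu=s_2$, and let $\gamma=s_2-s(p+1)>0$. Form a Pair Selection instance with one hub and one pair for each item $x$. Its terminal $x^1$ has label $K_x$, its terminal $x^0$ is neutral, and its profit is $\gamma c_x$. If there are $J$ items and $S$ is the set of those selecting $x^1$, then $\Psi=s_2\binom J2+\gamma\Phi(S)$. Now apply Lemma 7.

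Both constructions for Type III have treedepth $O(\log k)$, so an exponent $2^{o(\mathrm{td})}$ is $o(k)$. In all cases the reduction takes polynomial time, and some welfare-maximizing outcome is Nash stable. The three problems therefore have the same answer, and Proposition 1 completes the proof. ∎

### 4.2 An Algorithm for Tree-Like Networks

The algorithm in [7] guesses shortest paths between bag agents, which requires a bound on the diameter of coalitions. We instead record truncated distances for all pairs in a partial coalition and update them as it grows. For an integer $D\ge1$, write $\langle d\rangle=\min\{d,D+1\}$.

**Theorem 11.** *Suppose each connected coalition $C$ has a value in $\mathbb Q\cup\{-\infty\}$, computable in polynomial time from the multiset of numbers $\langle\mathrm{dist}_C(u,v)\rangle$ over $(u,v)\in C^2$. Then a partition into connected coalitions of maximum total value can be found in time $n^{(D+2)^{O(\mathrm{tw})}}$.*

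*If the value is computable in polynomial time from $|C|$, the number of edges of $G[C]$, and whether its diameter is at most $D$, then time $2^{(D+2)^{O(\mathrm{tw})}}n^{O(\mathrm{tw})}$ suffices.*

*Proof.* Compute a nice tree-decomposition of width $w\le2\,\mathrm{tw}+1$. Let $H$ be an induced subgraph of $G$ with a *boundary* $B\subseteq V(H)$. The *pattern* of $(u,v)\in V(H)^2$, where $u=v$ is allowed, is
$$\Big(\langle\mathrm{dist}_H(u,v)\rangle,\ \big(\langle\mathrm{dist}_H(u,b)\rangle\big)_{b\in B},\ \big(\langle\mathrm{dist}_H(v,b)\rangle\big)_{b\in B}\Big).$$
The *profile* of $(H,B)$ consists of the multiset of patterns and the partition of $B$ by components of $H$. The *reduced profile* replaces the multiset by its underlying set and adds $|V(H)|$ and $|E(H)|$.

**Claim.** *Let $H=H_1\cup H_2$ and $B=B_1\cup B_2$, where $I=V(H_1)\cap V(H_2)\subseteq B_1\cap B_2$. The profiles of $(H_1,B_1)$ and $(H_2,B_2)$ determine that of $(H,B)$, in time polynomial in their sizes. The same holds for reduced profiles.*

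*Proof of the claim.* The zero entries of a pattern identify boundary vertices and pairs with $u=v$. Every path in $H$ splits at vertices of $I$ into paths in $H_1$ and $H_2$. So the distances within $B$ follow by a shortest-path computation from those within $B_1$ and $B_2$.

For $u\in V(H_i)$ and $v\in V(H_j)$, the distance $\mathrm{dist}_H(u,v)$ is the minimum of
$$\mathrm{dist}_{H_i}(u,b)+\mathrm{dist}_H(b,b')+\mathrm{dist}_{H_j}(b',v)\qquad(b\in B_i,\ b'\in B_j)$$
and, if $i=j$, of $\mathrm{dist}_{H_i}(u,v)$. The truncation of a sum or minimum depends only on the truncated arguments. Hence the new pattern of a pair within one $H_i$ is determined by its old pattern. For $u$ and $v$ on different sides, it is determined by the old patterns of $(u,u)$ and $(v,v)$.

The set $V(H)^2$ is the disjoint union of $V(H_1)^2$, $V(H_2)^2\setminus I^2$, the product $(V(H_1)\setminus I)\times(V(H_2)\setminus I)$, and its transpose. Membership in $I$ is visible in the patterns. So the new multiplicities are sums of old multiplicities and of their products, and the new set of patterns depends only on the old sets. The component partitions are merged along $I$. Vertex and edge counts are added, and those of $G[I]$ are subtracted. ∎

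A *partial outcome* at a node $x$ is a partition of $V^x$ with two properties. Each part disjoint from $\beta(x)$ is connected. In each other part, called *active*, every component meets $\beta(x)$.

Its *signature* lists the profiles of $(G[C],C\cap\beta(x))$ for the active parts $C$. Its *value* is the total value of the inactive parts. For each signature that occurs, we store one partial outcome of maximum value.

**Leaf Node.** Store the empty partition with value $0$.

**Introduce Node.** The new agent $v$ forms a singleton or joins an active part. All its neighbors in $V^x$ lie in the bag, so these choices generate exactly the partial outcomes at $x$. If its resulting part $C$ is not a singleton, apply the claim to $G[C\setminus\{v\}]$ and $G[C\cap\beta(x)]$. All vertices of the latter graph are boundary vertices.

**Join Node.** Combine partial outcomes of the children that induce the same partition of the bag. Merge corresponding active parts using the claim, and add the values. The bag separates the two sides, so every partial outcome at $x$ arises this way.

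**Forget Node.** Let the forgotten agent $v$ lie in part $C$. If $v$ is its only bag agent, then $C$ is connected and becomes inactive. Read its value from the profile and add it to the total. If $C$ has other bag agents but none in the component of $v$, discard the record. Otherwise remove $v$ from the boundary and delete its coordinates from the patterns.

In each transition, feasibility, the new signature and the added value depend only on the old signatures and the choice made. Keeping one best representative per signature is therefore correct by induction. The root holds an optimal partition into connected coalitions.

There are at most $N=(D+2)^{2w+3}$ patterns per profile and at most $w+1$ active parts. The number of signatures is thus at most $(w+1)^{2(w+1)}(n^2+1)^{(w+1)N}$. Under the second hypothesis, reduced profiles suffice, and the number is at most $(w+1)^{2(w+1)}2^{(w+1)N}n^{3(w+1)}$. Each node takes time polynomial in $n$ and the respective bound. ∎

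**Theorem 12.** *For every fixed scoring vector $s$, closed or open, $s$-SDG-Welfare can be solved in time $n^{2^{O(\mathrm{tw})}}$. If $s$ has Type II, it can be solved in time $2^{2^{O(\mathrm{tw})}}n^{O(\mathrm{tw})}$.*

*Proof.* Optimal coalitions are connected, and all finite distances above $\delta$ have the same score. Apply Theorem 11 with $D=\delta$. For Type II, a coalition of diameter at most $\delta$ has welfare $s_2|C|(|C|-1)+2(s_1-s_2)|E(G[C])|$, and any other coalition has welfare $-\infty$. So the second part of Theorem 11 applies. ∎

**Theorem 13.** *Under the canonical utility function, a welfare-maximizing outcome can be computed in time $n^{(\mathrm{tw}+1)^{O(\mathrm{tw})}}$.*

*Proof.* Let $w$ be the width of the computed decomposition and put $D=18w$. Some optimal outcome has only connected coalitions, and by Lemma 3 their diameters are below $D$. Apply Theorem 11, giving a coalition its canonical welfare if its diameter is at most $D$, and $-\infty$ otherwise. ∎

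### 4.3 Fixed-Parameter Tractability

It remains to handle Type I and assemble the classification.

**Theorem 14.** *Let $s$ be a fixed scoring vector, closed or open, with $s_1>0$. Then $s$-SDG-Welfare can be solved in time*

- *$f(\mathrm{tw})\,n^{O(1)}$ if $s$ has Type I,*
- *$f(\mathrm{tw})\,n^{O(\mathrm{tw})}$ if $s$ has Type II, and*
- *$n^{2^{O(\mathrm{tw})}}$ if $s$ has Type III,*

*for a computable function $f$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, it is fixed-parameter tractable parameterized by treewidth only for Type I. Under ETH, the exponents for Types II and III cannot be reduced to $o(\mathrm{tw})$ and $2^{o(\mathrm{tw})}$, respectively, even at the cost of a computable factor depending on $\mathrm{tw}$.*

*Proof.* Theorems 6 and 12 cover Types II and III, so let $s$ have Type I.

If $s$ is open and $s_\delta\ge0$, the grand coalition maximizes the contribution of every pair.

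If $s$ is closed, $\delta\ge2$ and $s_2=\dots=s_\delta=0$, the task is to maximize the number of edges inside coalitions of diameter at most $\delta$. Proposition 2 applies.

In the remaining cases $s(2)<0$, and we use the size bound from [7]. An optimal coalition of size $c$ has non-negative welfare, so $(s_1+1)\,\mathrm{tw}\cdot c\ge\binom c2$. This gives $c\le2(s_1+1)\,\mathrm{tw}+1$. In the algorithm of Theorem 11, we may therefore discard all parts with more than $2(s_1+1)w+1$ agents. The multiplicities, and hence the number of signatures, are then bounded by a function of the treewidth. ∎

## 5 Conclusions and Future Research Directions

Welfare can be maximized in polynomial time on networks of bounded treewidth for fixed closed vectors, fixed open vectors and the canonical utility function. For the score-based model, the three types determine the best exponent under ETH, in the sense of Theorem 14.

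Our lower bounds cover the individually rational and Nash stable variants, but our algorithms concern unconstrained welfare. A complete classification for Nash stability remains open, in particular for closed vectors $(s_1,0,\dots,0)$. We also do not know whether the canonical model is fixed-parameter tractable parameterized by treewidth. Finally, our algorithm for open vectors needs no diameter bound, and so it does not settle the question from [7] of whether their optimal coalitions have bounded diameter.
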